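# Directed Oscillatory Associative Memory: Maximal Capacity with Injection, and More than One Bit per Oscillator without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oscillatory associative memory stores its patterns as stable phase-locked configurations. Guo et al. constructed Kuramoto networks of $n$ oscillators with about $1.32^n$ such configurations and asked how large this number can be. We study the question for weighted networks whose couplings may be directed. For Kuramoto networks with second-harmonic injection we answer it up to a constant factor: the maximum lies between $4^{n-4}$ and $32\cdot4^{n-4}$. The lower bound comes from an explicit network whose stable configurations we list completely. For the pure Kuramoto model with a pacemaker, we prove that the largest number of stable configurations grows at the same exponential rate as the largest number of nondegenerate ones, stable or not. We do not determine this rate, but show that it is at least $18^{1/3}>2.62$, even for identical oscillators with nonnegative weights. Finally, pure networks with nonnegative weights have at most $2.53^n$ phase-cohesive configurations when some oscillator reaches all others. Memories indexed by winding numbers therefore cannot attain the maximal capacity.

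## I. Introduction

In Hopfield's model of associative memory [3], a pattern is an attractor and retrieval is convergence to it. When the units are oscillators, the attractors of interest are phase-locked configurations. Guo et al. [1] showed that a chain of pentagons with $n$ Kuramoto oscillators has exactly $3^{(n-1)/4}$ stable ones. They left open the largest capacity of a Kuramoto network with a given number of nodes.

Two benchmarks frame this question. A network of $n$ binary neurons has only $2^n$ states. An oscillator network can have up to order $4^n$ equilibria as far as Bézout's theorem is concerned, but one expects nearly all equilibria to be saddles.

In this paper we show that this expectation fails when couplings may be directed. Take many copies of any network with a pacemaker. After adding a bounded number of control oscillators and rewiring, a fixed fraction of all the nondegenerate equilibria of the copies become stable at once. Designing a memory of maximal capacity thus reduces to designing a network with many equilibria, with no regard to their stability.

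**Related work.** Exponential multistability from rings attached to a tree appears in [4]. The honeycomb networks of [1] have the largest published growth rate that we know of for the pure Kuramoto model, and their basins of attraction are studied in [2]. These memories are indexed by winding numbers, whose theory and graph-dependent counts are developed in [5]–[7].

Baillieul and Byrnes [8] bounded the number of isolated equilibria of an undirected network by $\binom{2n-2}{n-1}$. Cycles can have order $\sqrt n\,2^n$ real equilibria [9]. These counts include unstable equilibria. Lyapunov stable equilibria can form continua [10], so we count exponentially stable ones.

Second-harmonic injection is the standard way to make an oscillator bistable [11], and it gives one bit per oscillator. The memories of [12], [13] use all-to-all second harmonics or many-body couplings, and lie outside our model.

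Our construction borrows three ideas: keeping a string of digits in one analog value and extracting the digits in turn [14], stabilizing a matrix by scaling its rows [15], and stabilizing a saddle with a slow filter of reversed sign [16].

**Contributions.** First, for directed networks with injection we determine the maximal capacity within a factor of 32, using a network with signed weights and no spurious stable configurations. Second, we prove a general stabilization theorem. The stabilized network can be chosen to have nonnegative weights, or else to be symmetric on all but a bounded number of pairs. Third, we apply it to the pure Kuramoto model and obtain directed networks with more than $2.62^n$ stable configurations for large $n$. Fourth, we prove a graph-independent bound on the capacity of winding-number memories. All of our lower bounds use some asymmetric couplings.

**Organization of the paper.** Section II defines the model and gives the upper bound. Section III contains the constructions. Section IV compares them with winding-number memories, and Section V concludes. Three lemmas are proved in the Appendix.

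## II. Problem formulation and Background

Consider $n\ge2$ oscillators with dynamics

$$
\dot\theta_j=\omega_j+\sum_{l=0}^{n-1}a_{jl}\sin(\theta_l-\theta_j)+b_j\sin 2(\theta_0-\theta_j),\qquad j=0,\dots,n-1. \tag{1}
$$

All parameters are real, $a_{jj}=0$, and $a_{jl}$ may differ from $a_{lj}$. We say that $j$ *listens to* $l$ if $a_{jl}\ne0$. The last term is second-harmonic injection from oscillator $0$. The network is

- *pure* if all $b_j=0$, which is the Kuramoto model;
- *attractive* if all $a_{jl}\ge0$;
- *paced* if oscillator $0$, the pacemaker, listens to no one.

A *phase-locked configuration* is an equilibrium of the dynamics of the differences $\theta_j-\theta_0$ on the torus $\mathbb T^{n-1}$. It is *regular* if its Jacobian is nonsingular, and *stable* if the Jacobian is Hurwitz. It is *unstable* if the Jacobian has an eigenvalue with positive real part. As in [1], patterns are assigned to stable configurations by a labeling of our choice. A network with $p$ stable configurations has capacity $C=p/n$.

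**Proposition II.1 (Upper bound).** *A network (1) has at most $4^{n-1}$ regular and at most $\frac12 4^{n-1}$ stable phase-locked configurations.*

*Proof.* Set $\theta_0=0$, $x_j=\cos\theta_j$ and $y_j=\sin\theta_j$. The $2(n-1)$ equations $x_j^2+y_j^2=1$ and $\dot\theta_j=\dot\theta_0$ have degree at most two. Regular configurations are nonsingular solutions, so Bézout's theorem gives the first bound.

By Sard's theorem, an arbitrarily small change of the frequencies makes all configurations regular, and the stable ones persist. By the Poincaré–Hopf theorem on the torus, exactly half of the configurations then have each sign of the Jacobian determinant. The stable ones all have the same sign. ∎

**Remark 1 (Undirected networks).** In a pure undirected network, every phase-locked configuration rotates at the mean natural frequency. Delete the inputs of oscillator $0$ and give it that frequency. The Jacobian is replaced by a principal submatrix of a symmetric matrix with zero row sums. Hence regular configurations stay regular and stable ones stay stable. Upper bounds for paced networks therefore apply to undirected ones. □

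For paced networks we use the rotating frame in which $\theta_0=\omega_0=0$. Write $z_j=e^{\mathrm i\theta_j}$ and $[z,w]=\operatorname{Im}(\bar z w)$. Then (1) becomes

$$
\dot\theta_j=\omega_j+\Big[z_j,\;c_j+\sum_{l\ge1}a_{jl}z_l\Big]-b_j\sin2\theta_j,\qquad j\ge1, \tag{2}
$$

with $c_j=a_{j0}$. We call the second argument of the bracket the *input* of oscillator $j$.

We use two standard facts throughout.

- *Persistence.* Regular zeros of a vector field survive $C^1$-small perturbations, with nearby Jacobians. If all zeros in a compact set are regular and interior, no new zeros appear there.
- *Elimination.* If a diagonal block $A$ of the Jacobian is nonsingular, its Schur complement is the Jacobian of the system obtained by solving for the variables of $A$. If $A$ is the leading block, each larger leading principal minor equals $\det A$ times a leading principal minor of the Schur complement.

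## III. Associative Kuramoto networks with maximal capacity

The constructions rest on the identity $[z,Kz]=0$ for real $K$. An input parallel to an oscillator's own phase exerts no torque, so it moves no equilibrium. If that input is held fixed while the oscillator moves, however, it acts as a restoring force of strength $K$. We supply such an input to every oscillator by keeping all the phases as the digits of one slowly varying complex number.

We begin with an explicit network of $n=m+4$ identical oscillators. It has a pacemaker, a reference $q$, two controllers $u,v$, and memory oscillators $1,\dots,m$. For $\delta,\eta,\mu>0$, let

$$
\Sigma=\sum_{l=1}^m\delta^{l-1}z_l,\qquad S=\frac{z_u+z_v-z_q-1}{\eta},\qquad R_l=\delta^{1-l}\Big(S-\sum_{p<l}\delta^{p-1}z_p\Big). \tag{3}
$$

The dynamics are

$$
\begin{aligned}
\dot\theta_q&=\sin2\theta_q, & \dot\theta_u&=\mu\,[z_u,\;z_q+\eta\Sigma],\\
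\dot\theta_l&=4\,[z_l,R_l]-\sin2\theta_l,\qquad & \dot\theta_v&=\mu\,[z_v,\;1+\eta\Sigma].
\end{aligned} \tag{4}
$$

Each input is a real linear combination of $z_0=1$ and the other oscillators, so (4) has the form (1). An isolated oscillator $\dot\theta=-\sin2\theta$ is stable at $0,\pi$ and unstable at $\pm\pi/2$. The network (4) uses all four positions.

**Theorem III.1 (Two bits per oscillator and no spurious memories).** *Let $m\ge1$. Choose $\delta$ sufficiently small, then $\eta$ sufficiently small, and then $\mu$ sufficiently small. For every $\sigma\in\{\pm1\}$ and every $d\in\{0,1,2,3\}^m$ with $\sum_l d_l$ even, the network (4) has exactly one stable phase-locked configuration with*

$$
\theta_q=\sigma\pi/2,\qquad |\theta_l-d_l\pi/2|<\pi/8\quad(l=1,\dots,m).
$$

*Every other phase-locked configuration is unstable. In particular, there are exactly $4^{n-4}$ stable configurations.*

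*Proof.* The equation for $\theta_q$ is autonomous, so configurations with $\theta_q\in\{0,\pi\}$ are unstable. The symmetry $\theta\mapsto-\theta$ preserves the parity of $\sum_l d_l$, so we may assume $z_q=\mathrm i$.

Take $\delta\le1/2$ and $\eta<1/4$, so that $|\Sigma|\le2$. Every equilibrium satisfies

$$
z_u=\sigma_u\frac{\mathrm i+\eta\Sigma}{|\mathrm i+\eta\Sigma|},\qquad z_v=\sigma_v\frac{1+\eta\Sigma}{|1+\eta\Sigma|},\qquad \sigma_u,\sigma_v\in\{\pm1\}.
$$

Let $A$ be the block of the Jacobian that belongs to the memory oscillators. It is lower triangular, because $R_l$ involves only memory oscillators $p<l$. Its diagonal entries are $-\kappa_l$, where

$$
\kappa_l=4\operatorname{Re}(\bar z_lR_l)+2\cos2\theta_l .
$$

*Step 1: the equilibria with $\sigma_u=\sigma_v=1$.* Write $\theta_u=\pi/2-\eta x$ and $\theta_v=\eta y$. These equilibria have $|x|,|y|<4$, and $S=x+\mathrm iy+O(\eta)$. As $\eta\to0$, the system converges in $C^1$ on compact sets to

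$$
\dot\theta_l=4[z_l,R_l]-\sin2\theta_l,\qquad \dot S=\mu(\Sigma-S), \tag{5}
$$

in which $S=x+\mathrm iy$ is an independent variable.

At an equilibrium of (5) we have $S=\Sigma$, and hence $R_l=z_l+\delta z_{l+1}+\cdots$. Since $[z_l,z_l]=0$, the remaining equations read $-\sin2\theta_l+O(\delta)=0$, with the error measured in $C^1(\mathbb T^m)$. For small $\delta$ there are therefore exactly $4^m$ equilibria. They are regular, and one lies near each point $\theta_l=d_l\pi/2$. By persistence, the same holds for (4) when $\eta$ is small.

*Step 2: their stability.* In (5), as $\delta\to0$, we have $\kappa_l\to6$ for even $d_l$ and $\kappa_l\to2$ for odd $d_l$. So $A$ is Hurwitz. Its Schur complement is $-\mu Q$, where $Q$ is the real $2\times2$ derivative of $S-\Sigma$ with respect to $S$ after solving the memory equations for $\theta_1,\dots,\theta_m$.

To compute $Q$, extend (3) to $l=m+1$. Then

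$$
R_1=S,\qquad R_{l+1}=(R_l-z_l)/\delta,\qquad S-\Sigma=\delta^mR_{m+1}.
$$

Differentiating the $l$th memory equation gives $\kappa_l\,d\theta_l=4[z_l,dR_l]$. Equivalently, $dz_l=(4/\kappa_l)\Pi_l\,dR_l$, where $\Pi_l$ is the orthogonal projection of $\mathbb C=\mathbb R^2$ onto the line through $\mathrm iz_l$. Hence

$$
Q=T_m\cdots T_1,\qquad T_l=I-\frac4{\kappa_l}\Pi_l .
$$

As $\delta\to0$, the factor $T_l$ tends to $\operatorname{diag}(1,\frac13)$ for even $d_l$ and to $\operatorname{diag}(-1,1)$ for odd $d_l$. If $\nu$ of the digits are odd, then

$$
Q\to\operatorname{diag}\big((-1)^\nu,\;3^{\nu-m}\big).
$$

Fix $\delta$, and then $\eta$, so small that the signs of the real parts of the eigenvalues of $Q$ agree with this limit. By Lemma A.1(a), for small $\mu$ the equilibrium is stable when $\nu$ is even and unstable when $\nu$ is odd.

*Step 3: the remaining equilibria.* Suppose $(\sigma_u,\sigma_v)\ne(1,1)$, and put $w=z_u+z_v-\mathrm i-1$. Then $w$ is within $O(\eta)$ of $w_0=(\sigma_u-1)\mathrm i+(\sigma_v-1)\ne0$.

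Divide the controller equations by $\mu$, and multiply the $l$th memory equation by $\eta\delta^{l-1}/4$. As $\eta\to0$, the right-hand sides converge in $C^1$ to $[z_u,\mathrm i]$, $[z_v,1]$ and $[z_l,w]$. Near $(z_u,z_v)=(\sigma_u\mathrm i,\sigma_v)$, the limit has only the regular zeros $z_l=\pm w_0/|w_0|$.

So for small $\eta$ there are finitely many such equilibria, and $A$ is nonsingular at each. Scaling the memory rows does not change the Schur complement of $A$. That complement is therefore $\mu$ times a matrix close to $\operatorname{diag}(-\sigma_u,-\sigma_v)$, which has a positive eigenvalue. By Lemma A.1(a), these equilibria are unstable for small $\mu$.

The equilibria do not depend on $\mu$, and we have applied Lemma A.1(a) to finitely many of them. One value of $\mu$ thus works for all. The number of stable configurations is $2\cdot4^m/2=4^{n-4}$. ∎

The labeling of memories is immediate. A word of $2m$ bits specifies $\sigma$, the digits $d_1,\dots,d_{m-1}$, and $\lfloor d_m/2\rfloor$. The parity condition then fixes $d_m$. The word is read back by rounding phases to multiples of $\pi/2$.

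The parameters in Theorem III.1 depend on $m$. The second part of the next result removes this dependence at an arbitrarily small loss in rate.

**Corollary III.2 (Maximal capacity).**

1. *For $n\ge5$, the largest number of stable phase-locked configurations of a network (1) lies between $4^{n-4}$ and $32\cdot4^{n-4}$.*
2. *For every $\gamma<4$ there are arbitrarily large networks (1) with at least $\gamma^n$ stable configurations and the following properties. Their parameters and in-degrees are bounded in terms of $\gamma$ alone. Each stable configuration attracts a sup-norm ball whose radius depends only on $\gamma$.*

*Proof.* Part 1 combines Theorem III.1 with Proposition II.1.

For part 2, fix $m$ with $2^{(2m-1)/(m+2)}>\gamma$. Take $r$ copies of (4) that share the oscillators $0$ and $q$. This network has $2+r(m+2)$ oscillators and $2\cdot2^{(2m-1)r}$ stable configurations. Each copy, together with $0$ and $q$, evolves exactly as (4). The parameters, in-degrees and attracted balls are therefore independent of $r$. ∎

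The mechanism does not depend on injection. It applies to the equilibria of any paced network.

**Theorem III.3 (Simultaneous stabilization).** *Suppose a paced network with $k+1$ oscillators has $N$ regular phase-locked configurations. For every $m\ge1$ there are paced networks of each of the following kinds with at least $4^{-k}N^m$ stable configurations:*

1. *an attractive network with $(m+2)k+13$ oscillators;*
2. *a network with signed weights and $(m+4)k+6$ oscillators, in which $a_{jl}=a_{lj}$ for all but at most $2k+4$ pairs.*

*If the given network is pure, or has identical natural frequencies, then the new networks have the same property.*

*Proof.* Given an ordering of the oscillators, call an equilibrium *admissible* if all leading principal minors of minus its Jacobian are positive. Multiplying the $j$th equation of (2) by $\varepsilon^j$ moves no equilibrium and changes the sign of no weight. By Lemma A.1(b), for small $\varepsilon$ it makes any finite set of admissible equilibria stable. So we aim for admissible equilibria.

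*Step 1: complex constants.* We may allow complex constants $c_j$ in (2), at the cost of four more oscillators. Join these four and the pacemaker in a pentagon with unit weights, with the pacemaker listening to no one. In the twisted state, the five phases are the fifth roots of unity. Every complex number is a nonnegative combination of these roots.

The Jacobian of the four new oscillators is symmetric and negative definite, and they listen only within the pentagon. Placing them first in the order therefore preserves admissibility.

*Step 2: the copies.* Let $W=[a_{jl}]_{j,l=1}^k$, $c$, $\omega$ and $b$ be the parameters of the given network in the form (2). Fix

$$
K>\max_j\Big(|c_j|+\sum_{l\ge1}|a_{jl}|+2|b_j|\Big).
$$

Take $m$ groups of $k$ memory oscillators, and write $Z_l=(z_{l1},\dots,z_{lk})$ for the $l$th group. For each $j\le k$ and $e\in\{1,\mathrm i\}$, add a controller with phasor $\zeta_{je}$. Define vectors in $\mathbb C^k$ by

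$$
\Sigma=\sum_{l=1}^m\delta^{l-1}Z_l,\qquad S_j=\frac1\eta\sum_{e}(\zeta_{je}+\mathrm ie),\qquad R_l=\delta^{1-l}\Big(S-\sum_{p<l}\delta^{p-1}Z_p\Big).
$$

Controller $(j,e)$ has zero frequency, no injection, and input $-\mathrm ie+\eta\Sigma_j$. The memory oscillators obey

$$
\dot\theta_{lj}=\omega_j+\big[z_{lj},\;c_j+((W+KI)R_l)_j\big]-b_j\sin2\theta_{lj}. \tag{6}
$$

Order the memory oscillators by group, and put the controllers last.

Write $\zeta_{je}=-\mathrm ie\exp(\mathrm i\eta\xi_{je})$, so that $S_j=\xi_{j1}+\mathrm i\xi_{j\mathrm i}+O(\eta)$. As $\eta\to0$, the system converges in $C^1$ on compact sets to (6) together with $\dot S=\Sigma-S$.

Eliminating $S$ gives $R_l=Z_l+O(\delta)$ in $C^1$. The term $K[z_{lj},z_{lj}]$ vanishes, so (6) becomes an $O(\delta)$ perturbation of $m$ uncoupled copies of the given network. For small $\delta$ we obtain $N^m$ distinct regular equilibria.

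With $S$ held fixed, the Jacobian of (6) is lower triangular. At these equilibria its diagonal entries are at most

$$
-K+|c_j|+\sum_{l\ge1}|a_{jl}|+2|b_j|+O(\delta)<0 .
$$

So the first $mk$ leading principal minors of minus the Jacobian are positive. These conclusions persist for small $\eta$, which we now fix.

*Step 3: the last $2k$ minors.* We first make these minors nonzero. Choose one of the $N^m$ equilibria. Add $\tau\zeta^*_{je}$ to the constant input of each controller, where $\zeta_{je}^*$ is its value at that equilibrium and $\tau$ is real.

The chosen equilibrium does not move, and minus its Jacobian gains $\tau$ on the last $2k$ diagonal entries. The minor of order $mk+r$ becomes a polynomial of degree $r$ in $\tau$, whose leading coefficient is the minor of order $mk$. So all these minors are nonzero for small $\tau\ne0$. For small $\tau$, the other equilibria persist and their nonzero minors keep their signs. Repeat this for each equilibrium in turn.

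The last $2k$ minors have $4^k$ possible sign patterns, so at least $4^{-k}N^m$ equilibria share one pattern. Multiply each controller equation by $\pm1$ so that this pattern becomes all positive. We now have a system (2) with complex constants, $(m+2)k$ oscillators, and at least $4^{-k}N^m$ admissible equilibria.

*Step 4: nonnegative weights.* Lemma A.2 makes all weights nonnegative by adding eight oscillators. Adding the pentagon of Step 1, which includes the pacemaker, and scaling the equations proves part 1.

*Step 5: almost symmetric weights.* Return to the system of Step 3 and add the pentagon. Give the pacemaker and each controller a *follower*, an oscillator that listens only to it, with unit weight. Every other oscillator that listened to one of these $2k+1$ oscillators now listens to its follower instead, with the same weight.

Place the followers first in the order. At equilibria where each follower agrees with its leader, their block of the Jacobian is $-I$, and its Schur complement is the previous Jacobian. Admissibility is thus preserved.

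An oscillator now listens to a later one only along three links in the pentagon and along the $2k$ links from controllers to their followers. Multiply the $j$th equation by $\varepsilon^j$. For every other pair $1\le j<l$, the weight with which $l$ listens to $j$ is now $\varepsilon^la_{lj}$. Let $j$ listen to $l$ with the same weight.

After the $j$th equation is divided by $\varepsilon^j$, the added terms are $O(\varepsilon)$ in $C^1$. So the equilibria persist with nearby Jacobians, and Lemma A.1(b) shows that they are stable for small $\varepsilon$. The only asymmetric pairs are the $2k+3$ links just listed and the link from the pacemaker to its follower. This proves part 2.

All auxiliary oscillators have zero frequency and no injection, which gives the last assertion. ∎

Apply Theorem III.3 to the single oscillator $\dot\theta=-\sin2\theta$, for which $k=1$ and $N=4$. It follows that the order $4^n$ in Corollary III.2 is also attained by attractive networks, and by networks with at most six asymmetric pairs.

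We now turn to the pure Kuramoto model. Let $E(n)$ and $M(n)$ be the largest numbers of regular and of stable phase-locked configurations, respectively, of a pure paced network with $n$ oscillators.

**Theorem III.4 (Capacity of pure Kuramoto networks).** *Let $\rho=\sup_{k\ge1}E(k+1)^{1/k}$. Then*

$$
\lim_{n\to\infty}M(n)^{1/n}=\lim_{n\to\infty}E(n)^{1/n}=\rho,\qquad 2.62<18^{1/3}\le\rho\le4 .
$$

*The first limit is unchanged if only attractive networks are allowed. Moreover, for every $m\ge1$, each of the following has at least $18^m/64$ stable configurations:*

1. *some pure attractive network of $3m+19$ identical oscillators;*
2. *some pure network of $3m+18$ identical oscillators with signed weights and at most ten asymmetric pairs.*

*Proof.* By definition $M(n)\le E(n)\le\rho^{n-1}$, and $\rho\le4$ by Proposition II.1.

Fix $k$, and apply Theorem III.3 to a network that attains $E(k+1)$. Pad the result with followers of the pacemaker. For every large $n$, this gives a pure attractive network with $n$ oscillators and at least

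$$
4^{-k}E(k+1)^{\lfloor(n-13)/k\rfloor-2}
$$

stable configurations. Take $n$th roots, let $n\to\infty$, and then take the supremum over $k$. This proves the statements about limits.

Lemma A.3 gives a pure paced network of identical oscillators with $k=3$ and $N=18$. The remaining claims follow from Theorem III.3. ∎

## IV. Comparison with winding-number memories

A configuration is *phase-cohesive* if the angular distance between $\theta_j$ and $\theta_l$ is less than $\pi/2$ whenever $a_{jl}\ne0$. The memories of [1], [2] are phase-cohesive, which is what allows them to be indexed by winding numbers. We show that no choice of topology lets this approach reach the capacity of Theorem III.4.

Call a network *rooted* if every oscillator listens, directly or through intermediaries, to one common oscillator, the root. Connected undirected networks are rooted.

**Theorem IV.1 (Limit of phase-cohesive memories).** *A pure, attractive, rooted network of $n$ oscillators, with arbitrary natural frequencies, has at most*

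$$
\big(3\cdot2^{-1/4}\big)^n<2.53^n
$$

*phase-cohesive phase-locked configurations.*

*Proof.* For a phase-cohesive $\theta$ and a pair with $a_{jl}>0$, let $\Delta_{jl}\in(-\pi/2,\pi/2)$ represent $\theta_l-\theta_j$. Call $\theta$ and $\theta'$ *equivalent* if there is $\varphi\in\mathbb R^n$ with $\Delta_{jl}-\Delta'_{jl}=\varphi_l-\varphi_j$ for all such pairs. This says that they have the same winding numbers.

Equivalent phase-locked configurations agree up to rotation. For undirected networks this is known [7], and the general case follows from a maximum principle. Let $\Omega,\Omega'$ be the two locking frequencies. Subtracting the two sets of equations and using the mean value theorem gives

$$
\sum_la_{jl}\,g_{jl}\,(\varphi_l-\varphi_j)=\Omega-\Omega'\quad\text{for all }j,\qquad\text{with }g_{jl}>0 .
$$

Evaluating at a maximizer and at a minimizer of $\varphi$ shows that $\Omega=\Omega'$. Then maximizers listen only to maximizers, and minimizers only to minimizers. The root is therefore both, so $\varphi$ is constant and $\Delta=\Delta'$.

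It remains to count equivalence classes. Say that a coloring $\chi\in\mathbb Z_3^n$ *fits* $\theta$ if, after some rotation of $\theta$,

$$
\theta_j\equiv2\pi\chi_j/3+e_j\pmod{2\pi},\qquad|e_j|\le5\pi/12\quad\text{for all }j .
$$

In that case $\Delta_{jl}-(e_l-e_j)$ is congruent to $2\pi(\chi_l-\chi_j)/3$ modulo $2\pi$. Its absolute value is less than $\pi/2+5\pi/6=4\pi/3$. So it belongs to $\{0,\pm2\pi/3\}$ and is determined by $\chi$. Two configurations fitted by the same coloring are thus equivalent, with $\varphi=e-e'$.

The three arcs of radius $5\pi/12$ centered at the cube roots of unity cover the circle, and they cover one quarter of it twice. By averaging, some rotation of $\theta$ places at least $n/4$ phases in the doubly covered part. Hence at least $2^{n/4}$ colorings fit $\theta$. There are $3^n$ colorings in all, so there are at most $3^n/2^{n/4}$ classes. ∎

Table I collects the rates. Since $2.53<2.62$, the phase-cohesive configurations of the attractive networks in Theorem III.4 are an exponentially small fraction of their stable configurations. Those networks are rooted, because otherwise a group of oscillators unreachable from the pacemaker could rotate freely and make the Jacobian singular.

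| Networks | Growth rate of the number of memories | Source |
|---|---|---|
| Pentagonal honeycomb (pure, undirected) | $3^{1/4}\approx1.32$ | [1] |
| Pure, attractive, rooted, with phase-cohesive memories | less than $2.53$ | Theorem IV.1 |
| Best pure, attractive, paced, directed | $\rho\in(2.62,\,4]$ | Theorem III.4 |
| Best directed, with injection | exactly $4$ | Corollary III.2 |

*Table I. Exponential growth rates per oscillator.*

## V. Conclusions and future work

With directed couplings, a bounded number of control oscillators can stabilize a fixed fraction of exponentially many equilibria. With second-harmonic injection, this determines the maximal capacity up to a constant factor, at two bits per oscillator. For pure paced Kuramoto networks, it identifies the growth rate of the capacity with the growth rate $\rho$ of the number of regular equilibria. That rate exceeds what binary neurons or winding numbers can provide.

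Several questions remain open. We have not determined $\rho$, although any paced network of $k+1$ oscillators with more than $18^{k/3}$ regular equilibria would improve our lower bound. We have not determined the maximal capacity of undirected networks, for which our results give only upper bounds. Theorem III.1 excludes spurious phase-locked memories, as in [1], but it does not exclude attractors that are not phase-locked. Finally, our weights span widely separated scales, and it would be useful to know the best capacity at a given precision and basin radius.

## Appendix

Part (a) of the first lemma is standard. Part (b) is the Fisher–Fuller theorem [15], in the locally uniform form that we need.

**Lemma A.1 (Separation of time scales).**

(a) *Let $A$ be nonsingular. As $\mu\to0$, the eigenvalues of $\begin{pmatrix}A&B\\ \mu C&\mu D\end{pmatrix}$ are $\lambda+o(1)$ for the eigenvalues $\lambda$ of $A$, and $\mu(\lambda+o(1))$ for the eigenvalues $\lambda$ of $D-CA^{-1}B$.*

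(b) *Let $J_0$ be a real $d\times d$ matrix such that all leading principal minors of $-J_0$ are positive. Then $\operatorname{diag}(\varepsilon,\dots,\varepsilon^d)J$ is Hurwitz for all $(\varepsilon,J)$ sufficiently close to $(0,J_0)$ with $\varepsilon>0$.*

*Proof.* (a) The first group follows from continuity of eigenvalues at $\mu=0$. For the second, evaluate the characteristic polynomial at $\mu t$ and factor out $\mu$ from each row of the lower block. The result is

$$
\det(\mu tI-A)\,\det\big(tI-D-C(\mu tI-A)^{-1}B\big).
$$

It converges, locally uniformly in $t$, to $\det(-A)\det(tI-D+CA^{-1}B)$.

(b) Let $P_0=1,P_1,\dots,P_d$ be the leading principal minors of $-J_0$. In the characteristic polynomial, the coefficient of $\lambda^{d-s}$ is $\varepsilon^{s(s+1)/2}(P_s+o(1))$.

Fix $r\in\{1,\dots,d\}$ and substitute $\lambda=\varepsilon^rt$. The exponent $s(s+1)/2+r(d-s)$ of $\varepsilon$ is smallest exactly at $s=r-1$ and $s=r$. After division by this power, the polynomial converges to $t^{d-r}(P_{r-1}t+P_r)$. So there is an eigenvalue $\varepsilon^r(-P_r/P_{r-1}+o(1))$. These $d$ eigenvalues are distinct and have negative real parts. ∎

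**Lemma A.2 (Removing negative weights).** *Consider a system (2) with complex constants and a finite set of admissible equilibria. There is a system of the same form, with eight more oscillators and nonnegative weights, that has at least as many admissible equilibria. The new oscillators have zero frequency and no injection, and the old frequencies and injections are unchanged.*

*Proof.* Let $T=\sum_lz_l$ be the sum over the old oscillators, let $L=\max|a_{jl}|$, and write $\langle w,w'\rangle=\operatorname{Re}(\bar ww')$. For $e\in\{1,\mathrm i\}$ and $h\in\{0,1,2,3\}$, define

$$
n_{eh}=e\exp(\mathrm i\pi h/3),\qquad p_{eh}=-\mathrm i\,n_{eh},
$$

and add an oscillator with phasor $\zeta_{eh}$. Its input is

$$
p_{e0}+\eta T\quad\text{if }h=0,\qquad\qquad p_{eh}+\zeta_{e,h-1}-p_{e,h-1}\quad\text{if }h\ge1 .
$$

To the input of each old oscillator $j$, add

$$
L(T-z_j)+\frac{8L}\eta\sum_e(\zeta_{e3}-p_{e3}). \tag{7}
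$$

All weights are now nonnegative. Place the new oscillators first in the order.

Write $\zeta_{eh}=p_{eh}\exp(\mathrm i\eta\xi_{eh})$. This change of coordinates does not affect principal minors, and $(\zeta_{eh}-p_{eh})/\eta\to\xi_{eh}n_{eh}$. As $\eta\to0$, the new equations converge in $C^1$ on compact sets to

$$
\dot\xi_{e0}=-\xi_{e0}+\langle e,T\rangle,\qquad\dot\xi_{eh}=-\xi_{eh}+\tfrac12\xi_{e,h-1}\quad(h\ge1).
$$

Their block of the Jacobian is triangular with diagonal $-1$. Eliminating them gives $\xi_{e3}=\langle e,T\rangle/8$. Since $n_{e3}=-e$, expression (7) becomes $L(T-z_j)-LT=-Lz_j$, which exerts no torque.

The eliminated system is therefore the original one. Its admissible equilibria give admissible equilibria of the limit system, and these persist for small $\eta$. ∎

**Lemma A.3 (A block with 18 equilibria).** *There is a pure paced network of four identical oscillators with at least $18$ regular phase-locked configurations.*

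*Proof.* Consider

$$
\begin{aligned}
\dot\theta_1&=-\tfrac34\sin(\theta_2-\theta_1)+[z_1,(z_3-1)/\eta]+\varepsilon\sin\theta_1,\\
\dot\theta_2&=-\tfrac14\sin(\theta_2-\theta_1)+[z_2,(z_3-1)/\eta],\\
\dot\theta_3&=[z_3,\;1+\eta(z_2-z_1)].
\end{aligned}
$$

For small $\eta$, the third equation has two branches of solutions, $z_3=\pm w/|w|$ with $w=1+\eta(z_2-z_1)$. On each branch its derivative in $\theta_3$ is nonzero, so we may eliminate $\theta_3$.

On the negative branch, the first two equations multiplied by $\eta$ converge in $C^1$ to $2\sin\theta_1=2\sin\theta_2=0$. This gives four regular zeros.

On the positive branch, $(z_3-1)/\eta\to\mathrm i(\sin\theta_2-\sin\theta_1)$. Put $\theta_1=s-d$ and $\theta_2=s+d$, with $s\in\mathbb R/2\pi\mathbb Z$ and $d\in(-\pi/2,\pi/2]$. The first two right-hand sides converge in $C^1$ to

$$
F_1=H_1\sin d+\varepsilon\sin(s-d),\qquad F_2=H_2\sin d,
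$$

where

$$
H_2=\big(\cos2s+\tfrac12\big)\cos d-\sin2s\sin d,\qquad H_1+H_2=2\cos2s\cos d .
$$

For small $\varepsilon>0$, the following are regular zeros of $(F_1,F_2)$.

1. *Four zeros near the points $d=\pi/2$, $\sin2s=0$.* At these points $H_1=H_2=0$. The gradient of $H_1+H_2$ in $(s,d)$ is $(0,-2\cos2s)$, and $\partial_sH_2=-2\cos2s\ne0$. They are therefore regular zeros at $\varepsilon=0$, and they persist.

2. *Four zeros near the points $\cos2s=0$, $\tan d=\frac12\sin2s$.* Again $H_1=H_2=0$. The gradient of $H_1+H_2$ is $(-4\sin2s\cos d,\,0)$, and $\partial_dH_2=-\frac54\sin2s\cos d\ne0$. These also persist.

3. *Four zeros near the points $d=0$, $\cos2s=-\frac12$.* At $\varepsilon=0$ these are regular zeros of $(F_1,H_2)$, because $\nabla F_1=(0,-1)$ and $\partial_sH_2=-2\sin2s\ne0$. So they persist as zeros of $(F_1,H_2)$. For $\varepsilon>0$ they have $d\ne0$, since otherwise $F_1=\varepsilon\sin s\ne0$. They are then regular zeros of $(F_1,F_2)$.

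4. *The two points $d=0$, $s\in\{0,\pi\}$.* Here $\partial_sF_1=\pm\varepsilon$, $\partial_sF_2=0$ and $\partial_dF_2=\frac32$.

Fix $\varepsilon$ small and then $\eta$ small. All $4+14=18$ zeros persist and are regular. ∎
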